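# A Sharp Comparison of Random Reshuffling and Independent Sampling on Quadratic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic training methods usually visit examples or coordinates in a freshly shuffled order, while their sharpest guarantees concern independent sampling. Matrix AM–GM inequalities were conjectured in order to show that shuffling loses nothing, but they fail in general. We prove a replacement with the optimal leading constant. For any positive semidefinite contractions $T_1,\dots,T_n$ with sum $S$, the expected shuffled product $R$ of the factors $I-T_i$ satisfies
$$I-R\succeq S(I+3S)^{-1}.$$
Consequently, on every instance, the relaxation time under shuffling exceeds that under independent sampling by at most three epochs, with no multiplicative loss. This covers coordinate descent on quadratics, the Kaczmarz method, SGD for interpolating least squares, and Gibbs sampling. We show that some additive loss is unavoidable, even for orthogonal projections and arbitrarily ill-conditioned problems. For coordinate descent, we determine the worst-case mean-square rate to second order. This establishes a conjecture of Kim, Lee and Yun up to an additive error that vanishes on large ill-conditioned problems.

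## 1 Introduction

Many learning algorithms divide a large problem into $n$ components and process one at a time. The components may be training examples, as in SGD and the Kaczmarz method, or model coordinates, as in coordinate descent and Gibbs sampling. Independent sampling makes the expected progress of a step easy to compute (Strohmer and Vershynin, 2009). Implementations often use a new random permutation in each epoch instead, a rule known as random reshuffling (RR).

### 1.1 The need for sharp constants

The two rules have the same cost per epoch. A comparison up to a constant factor therefore leaves open whether shuffling can make training several times longer. Two lines of conjectures address this question.

**Matrix AM–GM.** Recht and Ré (2012) conjectured that the expected product of positive semidefinite matrices sampled without replacement has norm at most that of its with-replacement counterpart. Sun, Luo and Ye (2020) proposed a Loewner-order version for projections. Lai and Lim (2020) and De Sa (2020) disproved the Recht–Ré conjecture. Their counterexamples do not determine how much shuffling can lose on a slowly converging problem.

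**Coordinate descent.** Let a Hessian have unit diagonal and smallest eigenvalue $\sigma$. Kim, Lee and Yun (2025) conjectured that the mean-square rate of shuffled coordinate descent is at most
$$\max\{(1-1/n)^n,\ (1-\sigma/n)^{2n}\}. \tag{1}$$
They proved this for a class containing the permutation-invariant Hessians, and showed that (1) is a lower bound for independent sampling.

### 1.2 Summary of contributions

- An operator inequality for shuffled products, with optimal leading constant and no dependence on the dimension or on $n$ (Theorem 1).
- An additive comparison with independent sampling on every instance, for mean-square convergence and for Gibbs sampling (Corollaries 1 and 2).
- Counterexamples to exact AM–GM for projections at every spectral gap in $(0,2)$ (Theorem 2).
- For coordinate descent, the exact dimension-free worst-case rate of the expected iterate when $\sigma\le1/3$, and the first two terms of the worst-case mean-square relaxation time (Theorem 3).

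## 2 Formalism and setup

Let $T_1,\dots,T_n$ be self-adjoint operators on a real Hilbert space $\mathcal H$, with $0\preceq T_i\preceq I$. We write $u\cdot v$ and $|u|$ for the inner product and norm.

> **Algorithm 1: Incremental linear iteration**
>
> For $k=0,1,2,\dots$
> 1. Draw $(\pi_1,\dots,\pi_n)$ as a uniform permutation of $[n]$ (RR), or as $n$ independent uniform indices (IND).
> 2. Set $y^{k+1}=Q_\pi y^k$, where $Q_\pi=(I-T_{\pi_n})\cdots(I-T_{\pi_1})$.

Define
$$S=\sum_{i=1}^nT_i,\qquad R=\mathbb E_{\rm RR}[Q_\pi],\qquad \sigma=\inf\operatorname{spec}(S).$$
Reversing the permutation shows that $R$ is self-adjoint. Under IND, the expected epoch operator is $(I-S/n)^n$.

Algorithm 1 describes the error in the following methods.

**1. SGD and Kaczmarz.** For convex quadratics $f_i$ with a common minimizer, take $T_i=\gamma\nabla^2f_i$, with any step size $\gamma\le1/\max_i\|\nabla^2f_i\|$. Orthogonal projections $T_i$ give the block Kaczmarz method.

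**2. Coordinate descent.** Let $f$ be a quadratic with Hessian $G\succ0$, rescaled to have unit diagonal. For exact coordinate minimization, put $y=G^{1/2}(x-x^\star)$. Then
$$T_i=G^{1/2}e_ie_i^\top G^{1/2},\qquad S=G,\qquad |y|^2=2(f(x)-f^\star).$$

**Definition 1 (Rates).** In finite dimension, with $S\succ0$, set
$$\rho=\sup_{y^0}\limsup_k|\mathbb Ey^k|^{1/k},\qquad r=\sup_{y^0}\limsup_k(\mathbb E|y^k|^2)^{1/k},\qquad \tau=\frac1{1-r}.$$
We call $\tau$ the *relaxation time*. It is within one of the asymptotic number of epochs needed to reduce the mean-square error by a factor $e$.

### 2.1 Issues with existing approaches

Within a shuffled epoch, the remaining indices are correlated with the current iterate, so the one-step argument for IND does not apply. Induction on $n$ produces symmetrized products $AB+BA$, which do not preserve the Loewner order. Sun, Luo and Ye (2020) obtain $I-R\succeq S/n$ for projections, losing a factor $n$.

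We track, for every set of indices, the part of the expected product that uses all those indices. These parts satisfy an exact hierarchy of differential equations. Weighted energy estimates for the hierarchy preserve the leading coefficient of $S$.

### 2.2 Restrictions made

We study linear iterations, which means quadratic objectives in the optimization applications. No commutativity or symmetry of the instance is assumed. The Gibbs sampling application allows arbitrary target distributions.

## 3 Results for general contractions

**Theorem 1.** *For every $n$ and all self-adjoint $0\preceq T_i\preceq I$,*
$$I-R\succeq S(I+3S)^{-1}. \tag{2}$$
*In particular, if $\sigma>0$, then $(I-R)^{-1}\preceq S^{-1}+3I$.*

The coefficient of $S^{-1}$ is optimal: the scalars $T_i=\sigma/n$ give $(1-R)^{-1}\ge1/\sigma$. The additive constant cannot be smaller than $1$, as $T_i=I$ and $n\to\infty$ show. All proofs are in Appendix B.

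### 3.1 Mean-square convergence

Second moments evolve by another shuffled product of positive contractions, so Theorem 1 applies to them too.

**Corollary 1.** *On every instance of finite dimension $d$ with $S\succ0$,*
$$\tau_{\rm RR}\le\tau_{\rm IND}+3,\qquad \mathbb E_{\rm RR}|y^k|^2\le\sqrt d\,\Big(1-\frac1{\tau_{\rm IND}+3}\Big)^k|y^0|^2 .$$

Here $\tau_{\rm IND}$ is the true relaxation time of independent sampling on the same instance. If it equals $1000$ epochs, shuffling increases it by at most $0.3\%$.

### 3.2 Gibbs sampling

Let $\nu$ be a distribution on a product of $n$ standard Borel spaces, and let $\mathcal H$ consist of the mean-zero functions in $L^2(\nu)$. Resampling coordinate $i$ acts as an orthogonal projection $I-T_i$.

For a reversible epoch kernel $K$, put $\operatorname{gap}(K)=1-\sup\operatorname{spec}(K)$. The asymptotic variance of an observable $f\in\mathcal H$, recorded once per epoch, is $V(f)=2f\cdot(I-K)^{-1}f-|f|^2$.

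**Corollary 2.** *If the independently scanned Gibbs sampler has a positive spectral gap, then*
$$\operatorname{gap}_{\rm RR}^{-1}\le\operatorname{gap}_{\rm IND}^{-1}+3,\qquad V_{\rm RR}(f)\le V_{\rm IND}(f)+6\operatorname{Var}_\nu(f)\quad\text{for all }f\in\mathcal H.$$

### 3.3 An unavoidable loss

One might expect exact domination to hold once a problem is sufficiently ill-conditioned. It does not.

**Theorem 2.** *For every $\sigma\in(0,2)$, there are finitely many orthogonal projection matrices $T_1,\dots,T_n$ such that*
$$\lambda_{\min}(S)=\sigma,\qquad\lambda_{\max}(R)>e^{-\sigma}\ge\|(I-S/n)^n\|.$$

Thus the projection inequality $R\preceq(I-S/n)^n$ of Sun, Luo and Ye fails even at the level of norms, and even when $\sigma$ is arbitrarily small. Theorem 1 shows that the excess in $\lambda_{\max}(R)$ is always $O(\sigma^2)$.

## 4 Sharper results for coordinate descent

For coordinate descent, we can apply Theorem 1 after subtracting $\sigma I$ from the Hessian. This also identifies the next-order term.

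**Theorem 3.** *Let $n\ge2$, and let $G\succ0$ have unit diagonal and smallest eigenvalue $\sigma$.*

**(a)** *If $\sigma\le1/3$, then $\rho_{\rm RR}\le1-\sigma<(1-\sigma/n)^n=\rho_{\rm IND}$.*

**(b)** *For every $\sigma$,*
$$\tau_{\rm RR}\le\frac1{2\sigma}+\frac12+\min\{3,21\sigma\},$$
$$\tau_{\rm IND}\ge\frac1{1-(1-\sigma/n)^{2n}}\ge\frac1{2\sigma}+\frac12-\frac1{4n}.$$

**(c)** *For $G=\sigma I+(1-\sigma)\mathbf 1\mathbf 1^\top$ with $0<\sigma<1$,*
$$\rho_{\rm RR}\ge1-\frac{n\sigma}{n-1},\qquad r_{\rm RR}\ge\frac{1-\sigma}{1+\sigma}-\frac1n.$$

By (a), the expected iterate converges strictly faster under shuffling on every quadratic with $\sigma\le1/3$. By (c), its worst-case rate over all dimensions is exactly $1-\sigma$ in that range.

Parts (b) and (c) show that the worst-case relaxation time over all dimensions is
$$\frac1{2\sigma}+\frac12+O(\sigma).$$
Part (b) also gives the relaxation time conjectured in (1), for every Hessian, up to an additive $21\sigma+1/(4n)$.

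### 4.1 Comparison to previous works

**General quadratics.** Sun, Luo and Ye (2020) bound the largest eigenvalue of the expected epoch matrix by $1-\sigma/n$. Theorem 3(a) replaces this with the optimal $1-\sigma$. Oswald and Zhou (2017) obtain the mean-square rate $1-\sigma/(1+\lambda_{\max}(G))^2$.

A recent preprint, *Tight Complexity of Randomly Permuted Coordinate Descent* (2026), studies the same method. We have not been able to consult its statements, and we claim no priority for the order $1/\sigma$ of the epoch complexity. Our claims concern the exact constants and the additive comparison.

**Structured Hessians.** Lee and Wright (2019) analyze the family in Theorem 3(c) in detail. We include a short calculation for it only to establish sharpness. Their upper bounds, and those of Kim, Lee and Yun (2025), use the structure of the Hessian, whereas ours cover all Hessians.

**Small step sizes.** Yun, Sra and Jadbabaie (2021) asked whether AM–GM holds for factors close to the identity. X. Liu (2026) proves the norm comparison for step sizes $O(n^{-1/2})$. Theorem 1 permits all step sizes up to the inverse smoothness constant, at the price of a second-order error. Z. Liu (2026) compares convergence bounds for RR and SGD in smooth convex optimization. Our comparison is between the actual rates on each quadratic instance.

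## 5 Conclusions and future work

For products of positive contractions, shuffling preserves the leading constant of the independent-sampling rate. Exact domination fails, but only through a lower-order term.

We have not proved (1) without its additive error. We also do not know whether the constant $3$ in (2) can be lowered to $1$, which would give $R\preceq(I+S)^{-1}$.

## Appendix A. Basic and auxiliary facts

Functions in this section are polynomials in $s\in[0,1]$ with coefficients in a real Hilbert space. Write
$$\theta=1-s,\quad \langle\varphi,\psi\rangle=\int_0^1\varphi\cdot\psi,\quad \|\varphi\|^2=\langle\varphi,\varphi\rangle,\quad \bar\varphi=\int_0^1\varphi,\quad \tilde\varphi=\varphi-\bar\varphi.$$
Integrals without limits are over $[0,1]$. If $Z(0)=Z(1)=0$, Wirtinger's inequalities give
$$\|Z\|\le\|Z'\|/\pi,\qquad\|\tilde Z\|\le\|Z'\|/(2\pi).$$
The operators $N$ and $W$ below act only on the variable $s$, so they commute with constant linear maps.

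**Lemma 1.** *Define $N\varphi(s)=\int_s^1(\varphi(s)-\varphi(t))\,dt$, and put $Z(s)=\int_0^s\tilde\varphi$. Then*

- *(a) $N\varphi=\theta\tilde\varphi+Z$ and $\int N\varphi=\int(1-2s)\varphi$;*
- *(b) $\|N\varphi\|\le\|\tilde\varphi\|$ and $\int s\theta^{-2}|N\varphi|^2\le\int s|\varphi|^2$;*
- *(c) $2\|Z\|^2\le\int(1-\theta^2)|\tilde\varphi|^2$;*
- *(d) $-2\langle\varphi',N\varphi\rangle=\|\varphi-\varphi(0)\|^2$ and $-2\langle s\varphi',N\varphi\rangle=\|\tilde\varphi\|^2$.*

*Proof.* Part (a) follows from $N\varphi=N\tilde\varphi$ and Fubini's theorem.

For (b), let $h=\theta^{-1}\int_s^1\varphi$. Then $N\varphi=\theta(\varphi-h)$ and $\varphi=h-\theta h'$, so
$$|\varphi|^2-|\varphi-h|^2=-(\theta|h|^2)'.$$
The right side has nonnegative integral against both $1$ and $s$. Use the first weight with $\tilde\varphi$ in place of $\varphi$, and the second with $\varphi$ itself.

Integration by parts gives $\|N\varphi\|^2=\int\theta^2|\tilde\varphi|^2+2\|Z\|^2$, so (b) implies (c).

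For (d), integrate $-\partial_s|\varphi(s)-\varphi(t)|^2$ over $0\le s\le t\le1$, with weights $1$ and $s$ respectively. In the second case, use $\iint_{s<t}|\varphi(s)-\varphi(t)|^2=\|\tilde\varphi\|^2$. ∎

**Lemma 2.** *Given $\varphi$, put $\alpha=2\bar\varphi$, $p=\varphi-\theta\alpha$ and $P(s)=\int_0^sp$. Define*
$$W\varphi=0.37\,p+0.75\,\tilde P,\qquad \Phi(\varphi)=2|\varphi(1)|^2-2\langle\varphi',W\varphi\rangle .$$

- *(a) $W\varphi$ has mean zero, $W(\theta c)=0$ for constant $c$, and $\|W\varphi\|\le\frac9{20}\|\varphi\|$.*
- *(b) If $\varphi(0)=0$, then $\Phi(\varphi)\ge0$ and*
$$\Phi(\varphi)+\langle\varphi,W\varphi\rangle\ge\|\varphi\|^2+\frac{(0.34\|\varphi\|+\|W\varphi\|)^2}{2.6}. \tag{3}$$

*Proof.* The function $p$ has mean zero, and it vanishes when $\varphi=\theta c$. Hence $P(0)=P(1)=0$ and $\langle p,\tilde P\rangle=0$. It follows that
$$\|W\varphi\|^2\le\Big(0.37^2+\frac{0.75^2}{4\pi^2}\Big)\|p\|^2\le0.1512\|p\|^2 .$$
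Also, $p=\tilde\varphi-(2\theta-1)\bar\varphi$ gives $\|p\|^2\le\frac43\|\varphi\|^2$. This proves (a).

For (b), we have $p(0)=-\alpha$, $p(1)=\varphi(1)$ and $|\bar P|=|\int\theta p|\le\|p\|/\sqrt{12}$. Since $W\varphi$ has mean zero, we may replace $\varphi'$ by $p'$ in $\Phi$. Integrating by parts and then minimizing over $\varphi(1)$ gives
$$\begin{aligned}\Phi(\varphi)&=0.37|\alpha|^2+1.63|\varphi(1)|^2+1.5\|p\|^2+1.5\,\bar P\cdot(\varphi(1)+\alpha)\\&\ge0.37|\alpha|^2+1.47\|p\|^2+1.5\,\alpha\cdot\bar P\ \ge\ 0 .\end{aligned}$$
Using $|\int\theta\tilde P|\le\|p\|/(2\pi\sqrt{12})$, we also have
$$\langle\varphi,W\varphi\rangle\ge0.37\|p\|^2+0.37\,\alpha\cdot\bar P-0.035|\alpha|\|p\|,$$
$$\|\varphi\|^2=\tfrac13|\alpha|^2+2\alpha\cdot\bar P+\|p\|^2 .$$
By $(X+Y)^2\le1.5X^2+3Y^2$, the right side of (3) is at most $1.07\|\varphi\|^2+0.18\|p\|^2$. The difference between the two sides is therefore at least
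$$0.013|\alpha|^2+0.59\|p\|^2-0.113|\alpha|\|p\|\ge0.\qquad∎$$

## Appendix B. Proofs

### B.1 The operator inequality: proof of Theorem 1

Fix $y\in\mathcal H$. We will construct $v\in\mathcal H$ such that
$$y\cdot(I-R)y\ge v\cdot Sv+\tfrac13|y-v|^2. \tag{4}$$
The minimum of the right side over $v$ is $y\cdot S(I+3S)^{-1}y$, so this suffices.

The decomposition below is a rescaled Hoeffding decomposition (Efron and Stein, 1981). Testing its equations against $N$ and $W$ follows the multiplier method of control theory (Megretski and Rantzer, 1997). No result from either work is needed.

**Step 1: an exact hierarchy.** A *word* is a possibly empty sequence $w$ of distinct indices, and $T_w$ is the corresponding ordered product. All relative orders of a given set of indices are equally likely, so
$$R=\sum_w\frac{(-1)^{|w|}}{|w|!}T_w.$$
For $J\subseteq[n]$, sum over the words containing every index of $J$:
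$$g_J(s)=\sum_{w\supseteq J}\frac{(-s/2)^{|w|}}{|w|!}T_wy .$$
Let $g_\ell=(g_J)_{|J|=\ell}$, viewed in a direct sum of copies of $\mathcal H$. Then $g_0(0)=y$, $g_0(2)=Ry$ and $g_\ell(s)=O(s^\ell)$. Levels above $n$ are zero.

We first claim that
$$y\cdot Ry=\sum_\ell(-1)^\ell|g_\ell(1)|^2. \tag{5}$$
Expand the right side over pairs of words $w,w'$. The sum $\sum_{J\subseteq w\cap w'}(-1)^{|J|}$ removes all pairs that intersect. For a disjoint pair, reverse the first word and concatenate it with the second. A resulting word of length $k$ receives the coefficient
$$(-1/2)^k\sum_{j=0}^k\frac1{j!(k-j)!}=\frac{(-1)^k}{k!},$$
which proves (5).

For pairs $(J,j)$ with $|J|=\ell$ and $j\notin J$, define maps on levels $\ell$ and $\ell+1$ respectively by
$$(A_\ell h)_{J,j}=T_j^{1/2}h_J,\qquad(B_\ell h)_{J,j}=T_j^{1/2}h_{J\cup\{j\}} .$$
Then $A_0^*A_0=S$ and $B_\ell^*B_\ell\preceq(\ell+1)I$. Put
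$$a_\ell=A_\ell g_\ell,\qquad b_\ell=B_\ell g_{\ell+1},\qquad d_\ell=a_\ell-b_\ell.$$
Differentiating $g_J$ and separating the leftmost letter of each word gives
$$2g_J'=-\sum_{j\notin J}T_j(g_J-g_{J\cup\{j\}})-\sum_{j\in J}T_j(g_{J\setminus\{j\}}-g_J).$$
Equivalently,
$$2g_\ell'=-A_\ell^*d_\ell-B_{\ell-1}^*d_{\ell-1}, \tag{6}$$
where the last term is absent for $\ell=0$.

**Step 2: weighted energy.** Choose the nonincreasing weights
$$u_0=u_1=1,\qquad u_2=\frac{2-s}s,\qquad u_\ell=\frac{2-s^2}{s^{\ell-1}}\quad(\ell\ge3).$$
All equal $1$ at $s=1$. For $\ell\ge1$, the product $u_\ell|g_\ell|^2$ tends to zero at $s=0$. By (6), the derivative of $\sum_\ell u_\ell|g_\ell|^2$ is $-\sum_\ell\delta_\ell$, where
$$\delta_\ell=u_\ell|d_\ell|^2+(u_\ell+u_{\ell+1})\,b_\ell\cdot d_\ell-u_{\ell+1}'|g_{\ell+1}|^2 .$$
In particular, $\delta_0=|a_0|^2-|b_0|^2$.

For $\ell\ge3$, put $\beta=b_\ell/s$. Since $|b_\ell|^2\le(\ell+1)|g_{\ell+1}|^2$,
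$$\frac{\delta_\ell}{u_\ell}\ge|d_\ell|^2+(1+s)\,\beta\cdot d_\ell+\frac{\ell-2+4/(2-s^2)}{\ell+1}|\beta|^2 .$$
The last coefficient is at least $(1+s)^2/4$. Indeed, $(1+s)^2\le4$ and
$$(1+s)^2(2-s^2)\le2(1+s^2)(2-s^2)\le\tfrac92<\tfrac{16}3.$$
Thus $\delta_\ell\ge0$ for $\ell\ge3$. Integrating the energy identity and using (5), we obtain
$$y\cdot(I-R)y\ge\|a_0\|^2-\|b_0\|^2+2|g_1(1)|^2+\int(\delta_1+\delta_2). \tag{7}$$
The next two steps absorb the negative term $-\|b_0\|^2$ without using the mean of $a_0$. This is what keeps the coefficient of $S$ in (4) equal to one.

**Step 3: the second level.** We prove that
$$\int(\delta_1+\delta_2)\ge\langle d_1,Wa_1\rangle. \tag{8}$$
With $\beta=b_2/s$ and $a_2=d_2+s\beta$,
$$\begin{aligned}&s\delta_2-\tfrac12(\theta^2|d_2|^2+|a_2|^2)\\&\quad\ge(1-\tfrac{s^2}2)|d_2|^2+(2+s-2s^2)\,d_2\cdot\beta+(\tfrac43-\tfrac{s^2}2)|\beta|^2 .\end{aligned}$$
This quadratic form has positive diagonal entries and determinant
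$$\tfrac1{12}\big[(1-s^2)(2-3s)^2+2s^2\big]\ge0.$$
Young's inequality and Lemma 1(b) therefore give
$$\int\delta_2\ge\int\frac{\theta^2|d_2|^2+|a_2|^2}{2s}\ge\langle d_2,N(a_2/s)\rangle. \tag{9}$$

Extend $B_1$ to the map $\hat Bh=(B_1h,(2I-B_1^*B_1)^{1/2}h)$, so that $\hat B^*\hat B=2I$. Define
$$\zeta=\hat Bg_2/s,\qquad \eta=(d_1,0)+\zeta,\qquad z=\tilde\zeta.$$
Then $\delta_1=|\eta|^2$. Pair (6) at level $2$ with $N(g_2/s)$ to get
$$\langle s\zeta'+\zeta,N\zeta\rangle=-\langle d_2,N(a_2/s)\rangle-\langle(d_1,0),N\zeta\rangle .$$
By Lemma 1(d) and (9),
$$\int(\delta_1+\delta_2)\ge\Gamma:=\|\eta\|^2-\langle\eta,Nz\rangle+\tfrac12\|z\|^2.$$

We claim that
$$\Gamma\ge\tfrac9{40}\big(\|\eta-z\|^2+\|\eta-\theta z\|^2\big). \tag{10}$$
Put $Z=\int_0^sz$ and $\kappa=(11\theta-9)/20$. The difference between the two sides of (10) is
$$\tfrac{11}{20}\|\eta\|^2-\langle\eta,\kappa z+Z\rangle+\int\frac{11-9\theta^2}{40}|z|^2.$$
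Integration by parts gives $\|\kappa z+Z\|^2=\int\kappa^2|z|^2+\frac{31}{20}\|Z\|^2$. After minimizing over $\eta$, it remains to check that
$$\int\big[40+121(1-\theta^2)+198\,\theta(1-\theta)\big]|z|^2\ge620\|Z\|^2 .$$
Wirtinger's inequality and Lemma 1(c) bound the left side below by $(40\pi^2+242)\|Z\|^2$. This proves (10).

Let $c$ be the first component of $\bar\zeta$. The first components of $\eta-z$ and $\eta-\theta z$ are $d_1+c$ and $a_1+\theta c$. By Lemma 2(a) and (10),
$$\langle d_1,Wa_1\rangle=\langle d_1+c,W(a_1+\theta c)\rangle\le\tfrac9{20}\|\eta-z\|\|\eta-\theta z\|\le\Gamma.$$
This proves (8).

**Step 4: the first level.** Pair (6) at level $1$ with $Wg_1$. Since $Wb_0$ has mean zero,
$$2|g_1(1)|^2+\langle d_1,Wa_1\rangle=\Phi(g_1)+\langle b_0,Wb_0\rangle-\langle\tilde a_0,Wb_0\rangle .$$
We have $g_1(0)=0$ and $B_0^*B_0\preceq I$. Lemma 2(b) thus gives
$$\Phi(g_1)=\Phi(b_0)+\Phi\big((I-B_0^*B_0)^{1/2}g_1\big)\ge\Phi(b_0).$$
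Put $E=0.34\|b_0\|+\|Wb_0\|$. Combining these relations with (3), (7) and (8) yields
$$y\cdot(I-R)y\ge\|a_0\|^2-\|\tilde a_0\|\|Wb_0\|+E^2/2.6. \tag{11}$$

**Step 5: the zeroth level.** Set
$$q=\int(1-2s)g_0,\qquad v=\bar g_0-0.17\,q.$$
By Cauchy–Schwarz, $|q|^2\le\|\tilde g_0\|^2/3$ and $|A_0q|^2\le\|\tilde a_0\|^2/3$. Since $\|y-g_0\|^2=|y-\bar g_0|^2+\|\tilde g_0\|^2$,
$$\tfrac13|y-v|^2\le\tfrac13\big(1+\tfrac{0.17^2}3\big)\|y-g_0\|^2\le0.34\|y-g_0\|^2.$$
Pair (6) at level $0$ with $Ng_0$. Lemma 1 gives
$$\|y-g_0\|^2=\langle a_0-b_0,Na_0\rangle\le\bar a_0\cdot A_0q+\|\tilde a_0\|^2+\|b_0\|\|\tilde a_0\|.$$
Now add $v\cdot Sv=|\bar a_0-0.17A_0q|^2$. The terms containing $\bar a_0\cdot A_0q$ cancel, leaving
$$v\cdot Sv+\tfrac13|y-v|^2\le|\bar a_0|^2+0.35\|\tilde a_0\|^2+0.34\|b_0\|\|\tilde a_0\| .$$
Subtract this from (11). The difference between the two sides of (4) is at least
$$0.65\|\tilde a_0\|^2-E\|\tilde a_0\|+E^2/2.6=0.65\big(\|\tilde a_0\|-E/1.3\big)^2\ge0.\qquad∎$$

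### B.2 Proofs of Corollaries 1 and 2

On symmetric matrices with the Frobenius inner product, define
$$\mathcal T_iX=X-(I-T_i)X(I-T_i).$$
These operators are self-adjoint and lie between $0$ and $I$. Let $\mathcal S=\sum_i\mathcal T_i$ and $\sigma_2=\lambda_{\min}(\mathcal S)$. Diagonalizing $T_i$ shows that $X\cdot\mathcal T_iX\ge\operatorname{tr}(X^2T_i)$, so $\sigma_2\ge\sigma>0$.

Second moments evolve by $\mathcal EX=\mathbb E[Q_\pi XQ_\pi^\top]$. Under IND, $\mathcal E=(I-\mathcal S/n)^n$. Under RR, $\mathcal E$ is the expected shuffled product $\mathcal R$ of the factors $I-\mathcal T_i$.

In both cases $\mathcal E$ is self-adjoint and preserves positive semidefiniteness. Writing $X=X_+-X_-$ and $Y=X_++X_-$, we get $|X\cdot\mathcal EX|\le Y\cdot\mathcal EY$. Hence $\|\mathcal E\|=\lambda_{\max}(\mathcal E)$, attained at some $X\succeq0$ of unit Frobenius norm. Therefore
$$\mathbb E|y^k|^2=I\cdot\mathcal E^k(y^0y^{0\top})\le\sqrt d\,\lambda_{\max}(\mathcal E)^k|y^0|^2.$$
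Conversely, $X\preceq I$ gives $I\cdot\mathcal E^kI\ge\lambda_{\max}(\mathcal E)^k$. Summing over an orthonormal basis of starting points shows that $r=\lambda_{\max}(\mathcal E)$.

Theorem 1 now gives $\tau_{\rm RR}\le1/\sigma_2+3$. Since $r_{\rm IND}=(1-\sigma_2/n)^n\ge1-\sigma_2$, we also have $\tau_{\rm IND}\ge1/\sigma_2$. This proves Corollary 1.

For Corollary 2, use $I-(I-S/n)^n\preceq S$ and Theorem 1 to obtain
$$(I-R)^{-1}\preceq\big(I-(I-S/n)^n\big)^{-1}+3I.$$
Taking norms gives the first claim, and taking quadratic forms gives the second. ∎

### B.3 The counterexample: proof of Theorem 2

Fix $\lambda\ge2$, to be chosen later, and let $m\to\infty$. Write $\mathbb R^m=\mathbb Re\oplus V$, with $e$ a unit vector. Let $v_1,\dots,v_m\in V$ be unit vectors forming a regular simplex, so that $\sum_iv_i=0$ and $v_i\cdot v_j=-1/(m-1)$ for $i\ne j$. Define the unit vectors
$$p_i=\sqrt{\tfrac\sigma{2m}}\,e+\sqrt{1-\tfrac\sigma{2m}}\,v_i,\qquad q_i=\sqrt{\tfrac\lambda m}\,e+\sqrt{1-\tfrac\lambda m}\,v_i.$$
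On $\mathbb R^m\otimes\mathbb R^m$, take the $n=2m$ orthogonal projections
$$T_i=p_ip_i^\top\otimes ee^\top+q_iq_i^\top\otimes I_V,\qquad T_{j'}=ee^\top\otimes p_jp_j^\top+I_V\otimes q_jq_j^\top,$$
where $I_V$ is the projection onto $V$. The eigenvalues of $S$ are
$$\sigma,\qquad\lambda+\frac{m-\sigma/2}{m-1},\qquad\frac{2(m-\lambda)}{m-1}.$$
For large $m$, the smallest is $\sigma$.

Use the hierarchy of B.1 with $y=e\otimes e$. Let $A$ and $B$ be the direct sums of the maps $A_\ell$ and $B_\ell$. Their squared norms are at most $\|S\|=O(1)$. By (6),
$$y\cdot Ry=\psi_0\cdot \exp(-\mathcal L)\psi_0,\qquad\mathcal L=(A+B)^*(A-B),$$
where $\psi_0$ equals $y$ at level zero and vanishes elsewhere.

Define four further unit vectors by their nonzero components:

| Vector | Nonzero components |
|---|---|
| $\psi_1$ | $v_i\otimes e/\sqrt{2m}$ at $\{i\}$, and $e\otimes v_j/\sqrt{2m}$ at $\{j'\}$ |
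| $\psi_2$ | $v_i\otimes v_j/m$ at $\{i,j'\}$ |
| $\chi_0$ | $p_i\otimes e/\sqrt{2m}$ at $(\emptyset,i)$, and $e\otimes p_j/\sqrt{2m}$ at $(\emptyset,j')$ |
| $\chi_1$ | $v_i\otimes q_j/(\sqrt2\,m)$ at $(\{i\},j')$, and $q_i\otimes v_j/(\sqrt2\,m)$ at $(\{j'\},i)$ |

Substitute these into the definitions, using $\sum_ip_i=\sqrt{\sigma m/2}\,e$ and $\sum_iq_i=\sqrt{\lambda m}\,e$. Up to errors of norm $O(m^{-1/2})$,
$$A\psi_0=\sqrt\sigma\chi_0,\qquad A\psi_1=\sqrt\lambda\chi_1,\qquad A\psi_2=0,$$
$$B\psi_0=0,\qquad B\psi_1=\chi_0,\qquad B\psi_2=\sqrt2\chi_1,$$
$$A^*\chi_0=\sqrt\sigma\psi_0,\quad A^*\chi_1=\sqrt\lambda\psi_1,\quad B^*\chi_0=\psi_1,\quad B^*\chi_1=\sqrt2\psi_2.$$
The error in $A\psi_1$ has $O(m^2)$ components of size $O(m^{-3/2})$. The vector $A\psi_2$ has $O(m^3)$ components of size $O(m^{-2})$. The other errors come from $|p_i-v_i|+|q_i-v_i|=O(m^{-1/2})$.

Thus, up to a vanishing error, $\mathcal L$ acts on $\psi_0,\psi_1,\psi_2$ as $C_+^\top C_-$, where
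$$C_\pm=\begin{pmatrix}\sqrt\sigma&\pm1&0\\0&\sqrt\lambda&\pm\sqrt2\end{pmatrix},\qquad K:=C_-C_+^\top=\begin{pmatrix}\sigma-1&-\sqrt\lambda\\\sqrt\lambda&\lambda-2\end{pmatrix}.$$
Since $\mathcal L$ is uniformly bounded, Duhamel's formula transfers this approximation to the exponentials. Put $\phi(z)=\int_0^1\exp(-tz)\,dt$. The identity $I-\exp(-C_+^\top C_-)=C_+^\top\phi(K)C_-$ then gives
$$\lim_{m\to\infty}y\cdot Ry=1-\sigma\,\phi(K)_{11}.$$

For large $\lambda$, the eigenvalues of $K$ are
$$k_1=\sigma+\frac{2+\sigma}\lambda+O(\lambda^{-2}),\qquad k_2=\lambda+O(1).$$
We have $\phi(K)_{11}=\omega\phi(k_1)+(1-\omega)\phi(k_2)$, where
$$\omega=\frac{k_2-\sigma+1}{k_2-k_1}=1+\frac1\lambda+O(\lambda^{-2}).$$
The limit is therefore
$$e^{-\sigma}-\frac\sigma\lambda\big[\phi(\sigma)+(2+\sigma)\phi'(\sigma)\big]+O(\lambda^{-2}).$$
The bracket equals $2\int_0^1t(e^{-\sigma}-e^{-\sigma t})\,dt<0$. Choosing first $\lambda$ and then $m$ sufficiently large proves the theorem. ∎

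For example, $\sigma=1$ and $\lambda=8$ give the limit $\frac14+e^{-2}-\frac14e^{-4}>0.38>e^{-1}$.

### B.4 Coordinate descent: proof of Theorem 3

We use the Gauss–Seidel representation, as in Sun, Luo and Ye (2020). Let $L_\pi$ have unit diagonal, entry $G_{ij}$ when $j$ precedes $i$ in $\pi$, and zeros elsewhere.

Suppose a matrix $C$ has columns $c_i$ with $c_i\cdot c_j=G_{ij}$ for $i\ne j$. Then
$$(I-c_{\pi_n}c_{\pi_n}^\top)\cdots(I-c_{\pi_1}c_{\pi_1}^\top)=I-CL_\pi^{-1}C^\top. \tag{12}$$
Indeed, the coefficients $\xi_i$ of the vectors $c_i$ subtracted from $y$ solve $L_\pi\xi=C^\top y$. Put
$$M=\mathbb E[L_\pi^{-1}],\qquad H=I-R=G^{1/2}MG^{1/2}.$$

**Part (a).** For $0<\sigma'<\sigma$, the matrix $C=(G-\sigma'I)^{1/2}$ is invertible and its columns have norm at most one. Apply Theorem 1 to (12), cancel $C$ on both sides, and let $\sigma'\uparrow\sigma$. This gives
$$M\succeq\big(I+3(G-\sigma I)\big)^{-1}.$$
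If $\sigma\le1/3$, then $\lambda/(1+3(\lambda-\sigma))\ge\sigma$ for all $\lambda\ge\sigma$. Hence
$$H\succeq\sigma I. \tag{13}$$
Sun, Luo and Ye (2020) prove that, for $G\succ0$, the eigenvalues of the expected epoch matrix lie in $(-1/3,1)$. Together with (13), this gives $\rho_{\rm RR}\le1-\sigma$. The strict comparison with $(1-\sigma/n)^n$ is Bernoulli's inequality.

**Part (b).** Let $X$ be symmetric, with entries $X_{ab}$ in an eigenbasis of $G$. Write $\lambda_a$ for the eigenvalues of $G$, and put $\mu_{ab}=(\lambda_a+\lambda_b)/2\ge\sigma$. We derive two lower bounds for $I-\mathcal R$.

For the first, let $Y=G^{1/2}XG^{1/2}$, and let $D$ be its diagonal part in the original coordinates. Then
$$X\cdot\mathcal SX=2\operatorname{tr}(X^2G)-\|D\|_F^2.$$
Since $G$ has unit diagonal, $\operatorname{tr}(DGD)=\|D\|_F^2$. Completing squares in the eigenbasis gives
$$\|D\|_F^2=2D\cdot Y-\tfrac12\big(\|D\|_F^2+\operatorname{tr}(DGD)\big)\le\sum_{a,b}\frac{2\lambda_a\lambda_b}{1+\mu_{ab}}X_{ab}^2.$$
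As $\lambda_a\lambda_b\le\mu_{ab}^2$, we get $X\cdot\mathcal SX\ge\sum_{a,b}2\mu_{ab}X_{ab}^2/(1+\mu_{ab})$. Theorem 1 and the operator monotonicity of $t/(1+3t)$ imply
$$X\cdot(I-\mathcal R)X\ge\sum_{a,b}\frac{2\mu_{ab}}{1+7\mu_{ab}}X_{ab}^2. \tag{14}$$
Thus $\tau_{\rm RR}\le1/(2\sigma)+7/2$ for every $\sigma$. This already proves the claimed upper bound when $\sigma>1/3$.

For the second bound, assume $\sigma\le1/3$. Put $\Delta=I-Q_\pi$ and $F=I+G^{-1}$. From $L_\pi+L_\pi^\top=I+G$ and (12),
$$\Delta^\top F\Delta=\Delta F\Delta^\top=\Delta+\Delta^\top. \tag{15}$$
Young's inequality for the matrices $F^{1/2}\Delta XF^{-1/2}$ and $F^{-1/2}X\Delta F^{1/2}$ now gives
$$\mathbb E\operatorname{tr}(X\Delta X\Delta^\top)\le2\operatorname{tr}(F^{-1}XHX).$$
Since $X\cdot(I-\mathcal R)X=2\operatorname{tr}(X^2H)-\mathbb E\operatorname{tr}(X\Delta X\Delta^\top)$, we obtain
$$X\cdot(I-\mathcal R)X\ge2\operatorname{tr}\big(X(I+G)^{-1}XH\big)\ge\sum_{a,b}\frac{2\sigma}{1+\mu_{ab}}X_{ab}^2. \tag{16}$$
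The last step uses (13) and the convexity of $1/(1+t)$.

Combine (16) and (14) with weights $1+\sigma$ and $7\sigma(1+7\sigma)$. For $\mu=\mu_{ab}$, the coefficient of $X_{ab}^2$ becomes
$$2\sigma(1+7\sigma)+2\sigma(\mu-\sigma)\Big(\frac7{1+7\mu}-\frac1{1+\mu}\Big)\ge2\sigma(1+7\sigma).$$
Consequently,
$$\tau_{\rm RR}\le\frac{1+8\sigma+49\sigma^2}{2\sigma(1+7\sigma)}=\frac1{2\sigma}+\frac12+\frac{21\sigma}{1+7\sigma}.$$

For IND, Jensen's inequality gives $r_{\rm IND}\ge(1-\sigma/n)^{2n}$. For an integer $k\ge2$, the function
$$kz-\big(1-(1-z)^k\big)\big(1+(k-1)z/2\big)$$
vanishes together with its derivative at zero. Its second derivative is $\frac12k(k^2-1)z(1-z)^{k-2}\ge0$ on $[0,1]$, so it is nonnegative there. Taking $k=2n$ and $z=\sigma/n$ finishes (b).

**Part (c).** For this $G$, the matrix $M$ commutes with all permutation matrices, so it is scalar on $\mathbf1^\perp$. Since $M\succ0$ and $\operatorname{tr}M=n$, that scalar is at most $n/(n-1)$. This proves the bound on $\rho_{\rm RR}$.

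For the mean-square bound, write
$$G=\frac\sigma{1+\sigma}(I+G)+\frac{1-\sigma}{1+\sigma}\mathbf1\mathbf1^\top.$$
The entries of $L_\pi^{-1}\mathbf1$, listed in update order, are $1,\sigma,\dots,\sigma^{n-1}$. Also, $\operatorname{tr}(L_\pi^{-1}(I+G)L_\pi^{-\top})=2n$. By (15),
$$\operatorname{tr}(I-Q_\pi^\top Q_\pi)=\operatorname{tr}(L_\pi^{-1}GL_\pi^{-\top})\le\frac{2n\sigma}{1+\sigma}+1.$$
Hence
$$r_{\rm RR}\ge\frac{I\cdot\mathcal RI}{n}\ge\frac{1-\sigma}{1+\sigma}-\frac1n.\qquad∎$$
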